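# Evaluating Nonlinear Datalog° Programs with Logarithmically Many Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog° program over a commutative semiring grounds to a system of $n$ polynomial equations. Naive iteration solves it in $\Theta((p+1)n)$ steps in the worst case over $p$-stable semirings, and need not terminate over other semirings. Newton's method solves a linear system in each step, and can need $n$ steps even over idempotent semirings. We prove that $n$ naive steps followed by only $\lg n+\lg\lg(p+2)+O(1)$ Newton steps give the exact least fixed point over every commutative $p$-stable semiring. Over commutative idempotent continuous semirings, stable or not, $\lfloor\lg n\rfloor+1$ Newton steps suffice. No interleaving of the two kinds of step improves this worst-case count by more than one.

When a naive step costs $m\ge 2n^2$ operations and $1\le p\le 2^n$, the method gives a circuit with $O(mn\lg n)$ semiring operations. We show that some such programs require circuits of size $\Omega(mn)$. Finally, we classify all commutative continuous semirings: the number of Newton steps needed is at most $\lg n+O(1)$, or is $n+O(\lg n)$, or is infinite. Two one-variable identities determine the case.

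## 1. Introduction

Datalog°, introduced by Abo Khamis et al. [1], expresses recursion with aggregation by interpreting Datalog rules over a commutative semiring. The output of a program is the least fixed point of a polynomial map $f$ with one variable for each of its $n$ ground atoms. Naive evaluation applies $f$ repeatedly, starting from zero.

Over $p$-stable semirings, the convergence rate of naive evaluation is now known. The exponential bound of [1] was made polynomial by Im, Moseley, Ngo and Pruhs [10], through a quantitative form of Parikh's theorem. Frisk et al. [7] then obtained the bound $(2p+2)n$, which is tight up to a constant factor. If one iteration costs $m$ semiring operations, the total cost is $O((p+1)mn)$. They showed that this is optimal among relaxation algorithms.

The paper [10] also asks what other algorithms can achieve, and what can be said over semirings that are not stable. For linear programs, Gaussian elimination addresses both questions [13]. It uses $O(n^3)$ operations and $n$ scalar stars $a^*=1\oplus a\oplus a^2\oplus\cdots$. For nonlinear programs, the corresponding tool is Newton's method, which solves one linear system per step. It takes $n$ steps over commutative idempotent semirings [5]. It takes about $n+\lg\lg p$ steps when sums of more than $p$ equal terms collapse, as they do under $p$-stability [14]. Thus, in the known general bounds, nonlinearity multiplies the number of linear solves by $n$.

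**Our Contributions.** We reduce this factor from $n$ to $\lg n$. The algorithm runs $n$ naive steps and then switches to Newton's method.

Our hypothesis is weaker than stability. A semiring is *continuous* if ascending sequences have suprema that its operations respect (Section 2.1). For an integer $K\ge1$, we call a continuous semiring *$K$-saturated* if
$$(a^*)^K\oplus a^K=(a^*)^K\qquad\text{for all }a. \tag{1}$$
Every idempotent continuous semiring is $1$-saturated. This includes min-plus with negative weights, which is not stable. The counting semiring $\mathbb N\cup\{\infty\}$ is also $1$-saturated. A *schedule* is a finite sequence of naive steps and Newton steps.

**Theorem 1.1.**

*(a) Let $f$ be a system with $n$ variables, of any degree, over a commutative semiring $S$. Suppose that $S$ is continuous and $K$-saturated, or that $S$ is $p$-stable and $K=1+\lceil\lg(p+1)\rceil$. Then $n$ naive steps followed by*
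$$k=\lfloor\lg((2K-1)n)\rfloor+1$$
*Newton steps compute the least fixed point of $f$.*

*(b) Every schedule with fewer than $\lfloor\lg(n+1)\rfloor$ Newton steps fails on some quadratic system with $n$ variables over a commutative idempotent continuous semiring. If the schedule has at most $q$ steps, where $q\ge1$, this semiring can be chosen $nq$-stable.*

The linear systems use only the dependencies already present in $f$, so a solver that exploits the structure of the dependency graph can be used unchanged. With plain elimination, we obtain nearly matching bounds on the number of operations for dense programs.

**Theorem 1.2.** *Let $n\ge 2$, and let $k$ be as in Theorem 1.1(a).*

*(a) Over a commutative $p$-stable semiring, if $f$ has a circuit with $m\ge n$ gates, then its least fixed point has a circuit with*
$$O\big(k\,(mn+n^3+n\lg(p+2))\big)$$
*gates. This is $O(mn\lg n)$ when $m\ge n^2$ and $p\le2^n$. If $f$ is a list of monomials with $m$ symbols in total and $p\le2^n$, then $O(mn+n^3\lg n)$ gates suffice.*

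*(b) There is a commutative $1$-stable semiring with the following property. For all large $n$ and all $m\ge2n^2$, some system with $n$ variables has a circuit with at most $m$ gates, while every circuit computing its least fixed point from its coefficients has $\Omega(mn)$ gates.*

For example, consider quadratic systems with $\Theta(n^2)$ monomials and $1\le p\le2^n$. The earlier bounds give $O(\min(pn^3,n^4))$ operations. Theorem 1.2 gives $O(n^3\lg n)$, with a lower bound of $\Omega(n^3)$. Part (b) also shows that, for constant $p\ge1$ and $m\ge2n^2$, naive evaluation is worst-case optimal among all circuits. It does not apply to algorithms that branch on semiring values.

Our last result shows that (1) is exactly the condition for the logarithmic bound. Call a continuous semiring *weakly $K$-saturated* if
$$(a\oplus a)^*\oplus a^K=(a\oplus a)^*\qquad\text{for all }a. \tag{2}$$
We say *saturated* or *weakly saturated* when the identity holds for some $K$. Let $\nu_S(n)$ be the least number of Newton steps in a schedule that solves every $n$-variable system over $S$. It is $\infty$ if there is no such schedule.

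**Theorem 1.3.** *Every commutative continuous semiring $S$ falls into exactly one of the following cases, and each case occurs.*

1. *$S$ is saturated, and $\nu_S(n)\le\lg n+O(1)$.*
2. *$S$ is weakly saturated but not saturated, and $n\le\nu_S(n)\le n+\lg n+O(1)$.*
3. *$S$ is not weakly saturated, and $\nu_S(n)=\infty$ for all $n\ge1$. Moreover, no single expression built from $0,1,a$ by sums, products and stars equals the least solution of $X=1\oplus aX^2$ for all $a\in S$.*

*The implied constants depend only on $S$.*

Thus (2) characterizes the commutative continuous semirings over which nonlinear recursion can be reduced to linear recursion by a procedure that is independent of the input values.

**Related Works.** The algebraic treatment of Parikh's theorem [15] goes back to Pilling [16] and to Hopkins and Kozen [9]. Esparza, Kiefer and Luttenberger [5] developed Newton's method over semirings and described its iterates by parse trees. Luttenberger and Schlund [14] extended the analysis beyond idempotence by counting rearrangements of trees.

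The closest precedent for our algorithm is [6]. It shows that $n$ naive steps and one linear solve suffice in commutative idempotent semirings satisfying $(a\oplus b)^*=a^*\oplus b^*$. Theorem 1.1 determines, to within one step, what is needed without that identity, and it also covers non-idempotent semirings.

Several ingredients have earlier sources. Moving wedges within a parse tree is standard [4, 5]. From [10] we take the idea of removing wedges while retaining every nonterminal. Atig et al. [2] bound the reversals of one-counter runs up to Parikh equivalence and obtain a logarithmic parameter from that bound, which resembles our use of few branches. The fork-free trees of Section 7 are the kind generated by nonexpansive grammars; see [8]. Our circuit lower bound combines homogeneity, as in monotone arithmetic complexity [11], with a random-path argument of the kind used for relaxation algorithms [3].

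**Paper Organization.** Section 2 sets up notation, and Section 3 outlines the argument. Section 4 proves the version of Parikh's theorem that we need. Sections 5, 6 and 7 prove Theorems 1.1, 1.2 and 1.3, respectively. Section 8 lists open questions. Two routine proofs are in the appendix.

## 2. Background

### 2.1 Semirings

All semirings in this paper are commutative. We write $\oplus$ for addition, juxtaposition for multiplication, and $ja$ for the sum of $j$ copies of $a$. Put $a^{(p)}=1\oplus a\oplus\cdots\oplus a^p$. A semiring is *$p$-stable* if $a^{(p)}=a^{(p+1)}$ for all $a$, and *idempotent* if $a\oplus a=a$ for all $a$.

A semiring is *continuous* if it has a partial order with least element $0$, every ascending sequence has a supremum, and both operations are monotone and preserve these suprema. This includes the $\omega$-continuous semirings of [12]. Countable sums are defined as suprema of partial sums. They can be reordered and regrouped, and products distribute over them.

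For a square matrix $J$, put $J^*=\bigoplus_{j\ge0}J^j$. In dimension $n$, elimination computes $J^*r$ for a vector $r$ using $O(n^3)$ sums and products and $n$ scalar stars [13].

We say that $x$ *absorbs* $y$ if $x\oplus y=x$. We will use the following immediate facts.

- If $x$ absorbs $y$, then $x\oplus w$ absorbs $y$, and $wx$ absorbs $wy$.
- If $x$ absorbs $y$, then it absorbs every $y'\le y$.
- If $x$ absorbs each term of a countable sum, then it absorbs the sum.

**Lemma 2.1.** *Every $p$-stable semiring $S$ is a subsemiring of a continuous semiring that is $K$-saturated for $K=1+\lceil\lg(p+1)\rceil$, and in which $a^*=a^{(p)}$ for all $a\in S$.*

The proof is in the appendix. A computation with sums, products and stars that starts in $S$ therefore stays in $S$. So it suffices to prove our upper bounds for continuous semirings.

### 2.2 Grounded programs and circuits

Grounding a Datalog° program on a database gives a *system* $X_i=f_i(X_1,\dots,X_n)$, for $i\in[n]$. Each $f_i$ is a finite sum of monomials $cX_{j_1}\cdots X_{j_\ell}$ with $c\in S$ and $\ell\ge0$. We call these monomials the *rules* for $X_i$, and fix the order of the factors in each. The least fixed point $\mu$ is the supremum of the iterates of $f$ on $\mathbf 0$. Over a stable semiring, it is the value at which naive evaluation stops [1].

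A *circuit* is a fixed sequence of binary sums and products, applied to its inputs and the constants $0$ and $1$. A circuit for $f$ takes the variables and the given semiring values as inputs, and its outputs expand formally to $f$. A circuit for $\mu$ takes the same semiring values as inputs and must be correct for every choice of them.

### 2.3 Parse trees and wedges

A *parse tree* with root label $X_i$ consists of a rule $cX_{j_1}\cdots X_{j_\ell}$ for $X_i$ and an ordered list of child trees with root labels $X_{j_1},\dots,X_{j_\ell}$. Its *weight* $Z(T)$ is the product of the coefficients at its nodes. For a class $\mathcal A$ of trees, $Z(\mathcal A)$ is the vector whose $i$th entry sums the weights of the trees in $\mathcal A$ with root label $X_i$. The class of all finite trees has weight $\mu$ [5, 10].

The *subtree at a node* includes all its descendants. Two nodes are *incomparable* if neither lies in the subtree at the other. A class is *hereditary* if it is closed under taking subtrees.

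A *wedge at $A$* is obtained from a tree with root label $A$ by replacing a proper subtree with root label $A$ by a hole. Its *spine* is the path from the root to the hole, and its *side subtrees* are those hanging off the spine. A wedge is *prime* if no node strictly between the root and the hole has label $A$. Its weight is the product of its coefficients.

A wedge can be cut out of a tree, with the subtree in its hole taking its place. It can also be inserted directly above any node labelled $A$.

**Definition.** Let $\mathcal B$ be hereditary. The *$\mathcal B$-trunk* of a tree is the set of nodes whose subtrees are not in $\mathcal B$. It is closed under taking ancestors. Its lowest nodes are the *$\mathcal B$-tips*, and their number is the *$\mathcal B$-width* of the tree.

Tips are pairwise incomparable, and a tree has width $0$ exactly when it belongs to $\mathcal B$. We write $\mathcal R$ for the hereditary class of *repetition-free* trees, in which no node has a proper descendant with the same label.

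### 2.4 Naive steps and Newton steps

Expanding formally by degree in $d$ gives
$$f(x\oplus d)=f(x)\oplus J(x)d\oplus R(x,d),$$
where $J$ is the Jacobian and $R$ collects the terms of degree at least two in $d$. Since there is no subtraction, we maintain an approximation $x$ together with a residual $r$. Initially $x=\mathbf0$ and $r=f(\mathbf0)$. The two steps are as follows.

| Step | Increment | New $x$ | New $r$ |
|---|---|---|---|
| naive | $d=r$ | $x\oplus d$ | $J(x)d\oplus R(x,d)$ |
| Newton | $d=J(x)^*r$ | $x\oplus d$ | $R(x,d)$ |

Both steps preserve $f(x)=x\oplus r$. A naive step therefore replaces $x$ by $f(x)$. The Newton step is that of [5], with an explicit residual as in [14]. A schedule *solves* the system if it ends with $x=\mu$.

**Lemma 2.2.** *At every stage of a schedule, $x=Z(\mathcal A)$ for a hereditary class $\mathcal A$ defined as follows. Initially $\mathcal A$ is empty. A naive step replaces it by the class of trees whose child subtrees all lie in $\mathcal A$. A Newton step replaces it by the class of trees of $\mathcal A$-width at most one.*

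The proof is in the appendix. We say that the trees in $\mathcal A$ are *covered*.

## 3. Technical Overview

Each method has its own obstacle. Naive evaluation is slow on the long paths generated by $X=1\oplus aX$. Newton's method is slow on the complete binary trees generated by $X_{i+1}=X_i^2$. A parse tree can have exponentially many long branches and so present both obstacles at once. We show that such trees contribute nothing new to the sum.

The proof has three parts. The first observes that $n$ naive steps cover $\mathcal R$, since a path in a repetition-free tree has at most $n$ nodes. Each later Newton step then halves the number of tips.

**Lemma 3.1.** *Suppose a hereditary class $\mathcal B$ is covered, and let $W\ge1$. After $\lfloor\lg W\rfloor+1$ further Newton steps, every tree of $\mathcal B$-width at most $W$ is covered.*

The second part is a form of Parikh's theorem that controls width. It produces a whole family of narrow trees, because multiplicities matter when addition is not idempotent.

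**Theorem 3.2.** *Let $\mathcal B\supseteq\mathcal R$ be hereditary. Let $T$ be a parse tree with $s\ge1$ pairwise incomparable nodes $u_1,\dots,u_s$, all labelled $A$, whose child subtrees lie in $\mathcal B$.*

1. *Some tree with the same root label and the same multiset of rules as $T$ has $\mathcal B$-width at most $n-1+s$.*
2. *Let $\mathcal C$ be a finite set of prime wedges at $A$, with total weight $c$. Suppose that their side subtrees lie in $\mathcal B$ and have fewer nodes than the subtree at each $u_j$. Then there is a set of trees, with the root label of $T$ and $\mathcal B$-width at most $n-1+s$, whose total weight is $Z(T)(c^*)^s$.*

In particular, taking $s=1$ and a leaf for $u_1$ shows that every parse tree can be rearranged to have $\mathcal R$-width at most $n$. With Lemma 3.1, this already proves the idempotent case.

The third part handles multiplicities. A tree of $\mathcal R$-width greater than $(2K-1)n$ has $2K$ tips with the same label. We cut wedges out of $K$ of them and use the other $K$ as insertion points. The removed wedges contribute at most $c^K$, while the narrow trees contribute $(c^*)^K$. Identity (1) says that the latter absorbs the former.

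## 4. Parikh's Theorem with Few Branches

This section proves Theorem 3.2.

**Marking.** Call the proper descendants of $u_1,\dots,u_s$ *frozen*. Mark $u_1,\dots,u_s$. For each label other than $A$ that occurs at a non-frozen node, mark one non-frozen node with that label. There are at most $n-1+s$ marks, and every non-frozen node shares its label with a marked node. Call a node *free* if its subtree contains no mark.

The subtree at a free, non-frozen node $v$ contains no frozen node. Otherwise some $u_j$ would lie in that subtree or be a proper ancestor of $v$, and both are excluded.

**Property (1).** Suppose that a free, non-frozen node $v$ has a proper descendant $v'$ with the same label. Cut out the wedge between $v$ and $v'$, and insert it directly above a marked node with that label. This is possible because the marked node is outside the subtree at $v$.

The move preserves the root label and the multiset of rules. It also preserves the subtrees at $u_1,\dots,u_s$, since no marked node is frozen. Every ancestor of a mark remains an ancestor of that mark, and $v$ becomes an ancestor of a mark. The number of free nodes therefore decreases, so repeating the move ends with a tree $T'$ to which it no longer applies.

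We claim that in $T'$
$$\text{the subtree at every free node lies in }\mathcal B. \tag{3}$$
For a frozen node, this follows from the hypothesis on the $u_j$. For a non-frozen free node, all nodes in its subtree are free and non-frozen. As no move applies, that subtree lies in $\mathcal R\subseteq\mathcal B$.

By (3), the subtree at each $\mathcal B$-tip contains a mark. These subtrees are disjoint, so the width is at most $n-1+s$.

**Property (2).** Given words $\omega_1,\dots,\omega_s$ over the alphabet $\mathcal C$, insert the wedges of $\omega_j$, in order, directly above $u_j$ in $T'$. The old free nodes keep their subtrees, and every new free node lies in a side subtree of a wedge in $\mathcal C$. Thus (3) still holds, and so does the width bound.

We next show that different tuples of words give different trees. Since the $u_j$ are incomparable, it is enough to recover $\omega_j$ from the subtree now occupying the position of $u_j$. Let $h$ be the number of nodes in the original subtree at $u_j$.

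Every side subtree has fewer than $h$ nodes. Hence, while the current subtree has more than $h$ nodes, it has a unique child subtree with at least $h$ nodes. Following these children traces the concatenated spines of $\omega_j$. Because the wedges are prime, cutting this path at its nodes labelled $A$ recovers $\omega_j$.

The weights of all words over $\mathcal C$ sum to $c^*$. The trees constructed therefore have total weight $Z(T')(c^*)^s$. Commutativity gives $Z(T')=Z(T)$. ∎

## 5. Bounding the Number of Linear Solves

### 5.1 The upper bound

*Proof of Lemma 3.1.* Let $\mathcal A\supseteq\mathcal B$ be the covered class. The subtree at each $\mathcal A$-tip contains a $\mathcal B$-tip, so the $\mathcal A$-width is at most the $\mathcal B$-width.

Let $\mathcal A'$ be the covered class after a Newton step. By Lemma 2.2, the subtree at each $\mathcal A'$-tip contains at least two $\mathcal A$-tips. Thus each Newton step at least halves the width. After $\lfloor\lg W\rfloor+1$ steps, a width of at most $W$ has become zero. ∎

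*Proof of Theorem 1.1(a).* By Lemma 2.1, we may assume that $S$ is continuous and $K$-saturated. Put $W=(2K-1)n$. The naive steps cover $\mathcal R$. By Lemma 3.1, the full schedule covers every tree of $\mathcal R$-width at most $W$.

Let $x$ be the final vector, and let $T$ be an uncovered tree with root label $X_i$. We show that $x_i$ absorbs $Z(T)$.

Since $T$ has more than $(2K-1)n$ tips, some $2K$ of them have the same label $A$. Name them $u_1,\dots,u_{2K}$ in nonincreasing order of subtree size.

The subtree at a tip $u_j$ has a repetition, while its child subtrees have none. So $u_j$ has a proper descendant labelled $A$, with no further $A$ between them. Let $C_j$ be the resulting prime wedge. Its side subtrees lie in $\mathcal R$.

Cut out $C_{K+1},\dots,C_{2K}$ to obtain a tree $T_0$. Let $\mathcal C$ be the set of distinct wedges removed, and let $c$ be its total weight. Then
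$$Z(T)=Z(T_0)\prod_{j>K}Z(C_j)\le Z(T_0)\,c^K,$$
because the product is one term in the expansion of $c^K$.

The ordering by size ensures that Theorem 3.2(2) applies to $T_0$, the nodes $u_1,\dots,u_K$, and $\mathcal C$. It gives trees of total weight $Z(T_0)(c^*)^K$ and width at most $n-1+K\le W$. All of them are covered, so $Z(T_0)(c^*)^K$ is a summand of $x_i$. By (1), this summand absorbs $Z(T_0)c^K$. Hence $x_i$ absorbs $Z(T)$.

It follows that $x_i$ absorbs the total weight of the uncovered trees with root label $X_i$. Therefore $x_i=\mu_i$. ∎

The naive phase was used only to cover $\mathcal R$. If every path in a repetition-free tree of the given program has at most $h$ nodes, then $h$ naive steps are enough.

### 5.2 The lower bound

A *$(j,q)$-tree* has the shape of a complete binary tree with $j$ levels, with a chain of $q$ unary nodes inserted above each of its $2^j-1$ nodes.

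**Lemma 5.1.** *A schedule with at most $q$ steps, fewer than $j$ of which are Newton steps, covers no $(j,q)$-tree.*

*Proof.* For $0\le t\le q$, let $\mathcal U_{i,t}$ consist of the trees obtained from $(i,q)$-trees by shortening the top chain to $t$ nodes. We claim that after $t$ steps, $i-1$ of which are Newton steps, no tree in $\mathcal U_{i,t}$ is covered. This holds initially.

Suppose the next step is naive. A tree in $\mathcal U_{i,t+1}$ has an uncovered child subtree, so it remains uncovered.

Suppose the next step is a Newton step. By heredity, no $(i,q)$-tree is covered before it. A tree in $\mathcal U_{i+1,t+1}$ contains two disjoint such subtrees, so it has width at least two and remains uncovered. This proves the claim, and the lemma follows by heredity. ∎

*Proof of Theorem 1.1(b).* Let $j=\lfloor\lg(n+1)\rfloor$. For each node $v$ of a complete binary tree with $j$ levels, introduce an indeterminate $a_v$ and the equation
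$$X_v=a_vX_v\oplus X_{v0}X_{v1},$$
where $v0$ and $v1$ are the children of $v$. At a leaf, replace the last product by $1$. Add equations $X=1$ to reach $n$ variables.

Put $p=nq$. Take the semiring of sets of monomials of degree at most $p$ in the $a_v$. Addition is union. Multiplication is elementwise, and discards products of degree greater than $p$. This semiring is finite, idempotent and continuous. It is $p$-stable, since a product of $p+1$ monomials either has a factor $1$ or is discarded.

The monomial $\prod_v a_v^q$ belongs to the least fixed point at the root. Its only parse tree is a $(j,q)$-tree, which the schedule does not cover. ∎

## 6. Bounding the Number of Semiring Operations

### 6.1 The upper bound

*Proof of Theorem 1.2(a).* Evaluate the circuit for $f$ on triples that record the parts of degree $0$, degree $1$, and degree at least $2$ in $d$. The variable $X_i$ becomes $(x_i,d_i,0)$, and a semiring value $c$ becomes $(c,0,0)$. Sums are componentwise. The product of triples $v$ and $w$ is
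$$\big(v_0w_0,\ \ v_0w_1\oplus v_1w_0,\ \ v_0w_2\oplus v_2w_0\oplus(v_1\oplus v_2)(w_1\oplus w_2)\big).$$
This computes $J(x)d$ and $R(x,d)$ with $O(m)$ gates. So the naive phase costs $O(mn)$.

Taking each unit vector for $d$ computes $J(x)$ with $O(mn)$ gates. Elimination uses $O(n^3)$ gates and $n$ scalar stars. If $2^t>p$, then
$$a^*=a^{(2^t-1)}=\prod_{0\le j<t}\big(1\oplus a^{2^j}\big),$$
so each star costs $O(\lg(p+2))$ gates. Summing over the $k$ Newton steps gives the first bound. When $p\le2^n$, we have $k=O(\lg n)$.

If $f$ is a list of monomials, prefix and suffix products compute all entries of $J(x)$ with $O(m)$ gates. For $p\le 2^n$, the total is then $O(mn+n^3\lg n)$. ∎

### 6.2 The lower bound

We now prove Theorem 1.2(b). The idea is that a small circuit must assemble most of a random derivation one rule at a time, in order. A counting argument shows that it has too few gates to do so.

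**The instance.** Let $S=\mathbb Z\cup\{\bot,\top\}$, with the integers pairwise incomparable between $\bot$ and $\top$. Semiring addition is least upper bound. Semiring multiplication is integer addition, where $\bot$ annihilates every element and any other product involving $\top$ is $\top$. This is a commutative semiring with zero $\bot$ and unit $0\in\mathbb Z$. It is $1$-stable, since $a^{(1)}$ and $a^{(2)}$ are both the unit if $a\in\{\bot,0\}$, and are both $\top$ otherwise.

Put $N=n-1$, $D=\lfloor m/(2n^2)\rfloor$ and $E=\{D+1,\dots,2D\}$. Consider the system
$$X_0=b,\qquad X_i=\bigoplus_{j\in\{0,\dots,N\}\setminus\{i\}}\ \bigoplus_{e\in E}a_{ije}X_j^e\quad(i\in[N]).$$
Computing the powers first evaluates it with at most $2Dn+2DN^2\le m$ gates. For $D=1$ the system is quadratic.

Suppose a circuit with $M\le\gamma N^3D$ gates computes its least fixed point, where $\gamma>0$ is a sufficiently small absolute constant. We derive a contradiction.

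**Types.** Expand each gate as a formal polynomial in the inputs. We may eliminate gates whose polynomial is zero, and gates that lead to no output.

Let $\epsilon_0,\dots,\epsilon_N$ be the unit vectors of $\mathbb Z^{N+1}$. Give $b$ the *type* $\epsilon_0$, and give $a_{ije}$ the type $\epsilon_i-e\epsilon_j$. The type of a monomial is the sum of the types of its factors. The monomial of any parse tree with root label $X_i$ has type $\epsilon_i$.

For $\phi\in\mathbb Z^{N+1}$, assign to each input the inner product of its type with $\phi$. The least fixed point is then $\phi$, so every monomial of output $i$ evaluates to $\phi_i$. Since $\phi$ is arbitrary, all these monomials have type $\epsilon_i$.

If the monomials of a gate share one type, then so do those of each operand. Thus every gate has a well-defined type.

**A random derivation.** Put $L=\lfloor N/2\rfloor$ and $v_0=0$. Choose a uniformly random sequence $v_1,\dots,v_L$ of distinct elements of $[N]$, and let $V=\{v_1,\dots,v_L\}$. Independently choose $e_1,\dots,e_L$ uniformly from $E$. A fixed set of $\kappa$ elements of $[N]$ lies in $V$ with probability at most $2^{-\kappa}$.

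Let $c_0=b$ and $c_t=a_{v_tv_{t-1}e_t}$. Call a gate or input *alive* if it has a monomial of the form $\prod_t c_t^{u_t}$. Its type $\tau$ is then supported on $V\cup\{0\}$ and satisfies
$$\tau_{v_L}=u_L,\qquad \tau_{v_t}=u_t-e_{t+1}u_{t+1}\quad(0\le t<L). \tag{4}$$
These equations determine $u$ uniquely. An alive sum gate has an alive operand with the same vector $u$. Both operands of an alive product gate are alive, and their vectors add up to its vector.

Output $v_L$ is alive. To see this, set every $c_t$ to the unit and every other input to $\bot$; the output is then different from $\bot$. By (4), all entries of its vector are positive.

A vector $u$ has a *break* at $t$ if $u_t=0<u_{t+1}$. For an alive product gate $g$, let $B_g$ be the set of positions at which at least one operand has a break. For every other gate, let $B_g=\emptyset$.

**Lemma 6.1.** *For every gate $g$, we have $\mathbb E\binom{|B_g|}{2}=O(1/(ND)^2)$.*

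*Proof.* For independent uniform elements $e'_1,e'_2,\dots$ of $E$ and any real $\theta$,
$$\sum_{\ell\ge1}\Pr[e'_1\cdots e'_\ell=\theta]=\frac1D\sum_{\ell\ge1}\Pr\Big[\frac{\theta}{e'_1\cdots e'_{\ell-1}}\in E\Big]\le\frac1D. \tag{5}$$
The events in the second sum are disjoint, because each factor is at least $2$ and any two elements of $E$ have ratio less than $2$.

Let $g$ be a product gate. Let $Q\subseteq[N]$ be the set of coordinates, other than $0$, at which the type of either operand is nonzero. Put $\kappa=|Q|$. The gate can be alive only if $Q\subseteq V$. Condition on this event and on the order in which the elements of $Q$ appear.

Their positions $t_1<\dots<t_\kappa$ form a uniformly random $\kappa$-subset of $[L]$. Put $t_0=0$, and call $(t_i,t_{i+1}]$ *gap $i$*, for $0\le i<\kappa$. By (4), breaks can occur only at $t_0,\dots,t_{\kappa-1}$. We may therefore assume $\kappa\ge2$.

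A break at $t_i$ in an operand of type $\tau$ requires
$$u_{t_{i+1}}>0\qquad\text{and}\qquad\prod_{t_i<t\le t_{i+1}}e_t=-\tau_{v_{t_i}}/u_{t_{i+1}}.$$
By (4), the right side is determined by the lengths and exponents of the gaps with index greater than $i$.

Fix $i<i'$ and an operand for each of the two breaks. We sum their joint probability over all choices of gap lengths. First sum over the length of gap $i$, conditioning on all higher gaps. By (5), this contributes at most $1/D$. Summing next over the length of gap $i'$ contributes at most another $1/D$. The other $\kappa-2$ lengths are positive with sum at most $L-2$, so they can be chosen in $\binom{L-2}{\kappa-2}$ ways. The conditional probability of both breaks is therefore at most
$$\frac{\binom{L-2}{\kappa-2}}{\binom L\kappa D^2}=\frac{\kappa(\kappa-1)}{L(L-1)D^2}.$$
There are $4\binom\kappa2$ choices of indices and operands, and $\Pr[Q\subseteq V]\le2^{-\kappa}$. The lemma follows because $\kappa^42^{-\kappa}$ is bounded. ∎

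Call a position *special* if it belongs to some $B_g$ with $|B_g|\ge2$. By Lemma 6.1, the expected number of special positions is $O(M/(ND)^2)=O(\gamma N)$. For small $\gamma$, with probability at least $3/4$ there are at most $L/8$ of them.

**Most rules are added in order.** For $0\le t<L$, let $g_t$ be the first alive gate with $u_t>0$ and $u_{t+1}>0$. It is a product gate. One operand $\alpha_t$ has $u_t=0<u_{t+1}$, and the other operand $\beta_t$ has $u_t>0=u_{t+1}$.

If $t$ is not special, then $B_{g_t}=\{t\}$. So $\beta_t$ has no break, and its entries $u_0,\dots,u_t$ are all positive. Consequently,
$$g_{t'}\text{ precedes }g_t\text{ for every }t'<t. \tag{6}$$

Call $t\in[L-2]$ *good* if neither $t$ nor $t+1$ is special. For good $t$, the operand $\alpha_t$ has $u_{t+2}=0$. Otherwise $g_{t+1}$ would precede $g_t$, contradicting (6) at $t+1$. By (4), the type $\tau$ of $\alpha_t$ is then nonzero at $v_t$ and $v_{t+1}$, and
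$$e_{t+1}=-\tau_{v_t}/\tau_{v_{t+1}}. \tag{7}$$
If $L\ge8$ and at most $L/8$ positions are special, there are $s=\lfloor L/4\rfloor$ good positions of the same parity. By (6), their gates are distinct and appear in the order of the positions.

**Counting.** A *slot* consists of a product gate, one of its operands, and an ordered pair of elements of $[N]$ in the support of that operand's type. A slot is *available* if this support lies in $V\cup\{0\}$. The expected number of available slots is at most $2M\max_\kappa\kappa^22^{-\kappa}\le3M$. So with probability at least $3/4$, at most $12M$ slots are available.

Condition on a set $V$ for which this holds. Each good position $t$ gives the available slot $(g_t,\alpha_t,(v_t,v_{t+1}))$. Fix $s$ positions of equal parity and $s$ available slots in distinct gates, and match them in order. By (7), this prescribes $2s\le L/2$ entries of the random ordering of $V$, together with $s$ exponents. The prescription holds with probability at most $(L/2)^{-2s}D^{-s}$.

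The conditional probability that $s$ good positions of equal parity exist is therefore at most
$$2^L\binom{12M}{s}(L/2)^{-2s}D^{-s}\le 2^L\big(O(\gamma)\big)^s<\tfrac14$$
for small $\gamma$ and large $N$. Without conditioning, their probability is at most $1/4+1/4$. We showed above that it is at least $3/4$.

This contradiction gives $M>\gamma N^3D=\Omega(mn)$. ∎

## 7. Classifying the Semirings

Theorem 1.3 follows from Theorem 1.1 and three lemmas. Throughout this section, $S$ is continuous.

**Lemma 7.1.** *If $\nu_S(n)<n$ for some $n$, then $S$ is saturated.*

*Proof.* Take a schedule witnessing this inequality, and let $q\ge1$ bound its number of steps. For $a\in S$, apply it to
$$X_1=1\oplus aX_1,\qquad X_{i+1}=X_i^2\oplus aX_{i+1}\quad(1\le i<n).$$
Here $\mu_n=(a^*)^{2^n-1}$. Put $K=q(2^n-1)$. By Lemma 5.1, the schedule omits an $(n,q)$-tree of weight $a^K$, so $x_n\oplus a^K\le\mu_n$. Since $x_n=\mu_n$, it follows that $\mu_n$ absorbs $a^K$. As $\mu_n$ is a summand of $(a^*)^K$, identity (1) holds. ∎

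**Lemma 7.2.** *If $S$ is weakly $K$-saturated, then $n+\lfloor\lg(Kn)\rfloor+2$ Newton steps solve every system with $n$ variables.*

*Proof.* A *fork* is a node with two incomparable proper descendants that both carry its label. Let $\mathcal F$ be the class of fork-free trees, and let $\mathcal F'$ be the class of trees of $\mathcal F$-width at most one. Both are hereditary and contain $\mathcal R$.

In a fork-free tree, all nodes with the root's label lie on one path. The subtrees hanging off that path use fewer labels. By induction on the number of labels, $n$ Newton steps cover $\mathcal F$. One more step covers $\mathcal F'$. By Lemma 3.1, the full schedule covers all trees of $\mathcal F$-width at most $Kn$, and all trees of $\mathcal F'$-width at most $n$.

Let $T$ be uncovered. It has $K+1$ $\mathcal F$-tips with a common label $A$. Name them $u_0,\dots,u_K$, with $u_0$ having the largest subtree.

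Each $u_j$ is a fork with no fork below it. Hence it has at least two topmost proper descendants labelled $A$: if there were only one, that descendant would be a fork. Choose two of them, $u'$ and $u''$, and form two wedges from the subtree at $u_j$:

- $C_j$ has its hole at $u'$.
- $C'_j$ is obtained from $C_j$ by moving the subtree at $u''$ into the hole, leaving a hole at $u''$.

These are distinct prime wedges of equal weight and equal size. The side subtrees of $C_j$ lie in $\mathcal F$. Those of $C'_j$ lie in $\mathcal F'$, because only nodes on the path to $u'$ can have become forks. All these side subtrees are smaller than the subtree at $u_0$.

Cut out $C_1,\dots,C_K$ to obtain $T_0$. Let $a$ be the sum of the distinct values among $Z(C_1),\dots,Z(C_K)$, so that $Z(T)\le Z(T_0)a^K$. For each distinct value, choose one index $j$ attaining it, and put both $C_j$ and $C'_j$ into $\mathcal C$. The total weight of $\mathcal C$ is $a\oplus a$.

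Apply Theorem 3.2(2) to $T_0$, with $\mathcal B=\mathcal F'$ and the single node $u_0$. It gives covered trees of total weight $Z(T_0)(a\oplus a)^*$. By (2), this absorbs $Z(T)$. Thus every uncovered tree is absorbed, and $x=\mu$. ∎

**Lemma 7.3.** *Suppose that one expression in $0,1,a$, using sums, products and stars, equals the least solution of $X=1\oplus aX^2$ for all $a\in S$. Then $S$ is weakly saturated.*

*Proof.* For a power series $Y=\sum_iY_iz^i$ with coefficients in $\mathbb N\cup\{\infty\}$, write $Y(a)=\bigoplus_iY_ia^i$. Here an infinite coefficient denotes a countable sum of copies. Evaluation at $a$ preserves sums, products and stars.

The least solution is $C(a)$, where $C$ is the Catalan series. This series is not rational, and $C_i\le4^i$. Let $H$ be the series denoted by the given expression. By induction on the expression, $H$ either has an infinite coefficient or is a rational series with coefficients in $\mathbb N$.

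We first find an index $j$ and a series $Y$, with natural coefficients of at most exponential growth, such that
$$Y(a)\text{ absorbs }a^j\text{ for all }a\in S. \tag{8}$$
If $H_j=\infty$ for some $j$, then $C(a)=H(a)$ absorbs $a^j$, and we take $Y=C$.

Otherwise $H\ne C$. Let $j$ be the first index at which they differ, and name the two series $U,V$ so that $U_j>V_j$. Write $V=P+z^jG$, where $P$ consists of the terms of degree at most $j$ and $G$ has zero constant term. Evaluating at $a$ gives
$$P(a)\oplus a^j\le U(a)=V(a).$$
Multiply by $G(a)^*$. Since $G(a)^*=1\oplus G(a)G(a)^*$, the result is
$$V(a)G(a)^*\oplus a^j\le V(a)G(a)^*.$$
So (8) holds with $Y=V/(1-G)$. This series has natural coefficients and is analytic at zero, so its coefficients grow at most exponentially.

Choose an integer $s\ge1$ with $Y_i\le2^{s(i+1)}$ for all $i$. For any $b\in S$, the element $b^sY(b^s)$ is a summand of $(b\oplus b)^*=\bigoplus_i2^ib^i$. By (8), it absorbs $b^{s(j+1)}$. This is (2) with $K=s(j+1)$. ∎

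*Proof of Theorem 1.3.* A schedule that solves all $n$-variable systems also solves $X=1\oplus aX^2$, by padding. On this equation it yields an expression as in Lemma 7.3. So $\nu_S(n)<\infty$ implies that $S$ is weakly saturated.

With Theorem 1.1(a), this shows that saturated semirings are weakly saturated. The three cases are therefore exclusive and exhaustive. The assertions in case 1 follow from Theorem 1.1(a), those in case 2 from Lemmas 7.1 and 7.2, and those in case 3 from Lemma 7.3.

Case 1 contains every idempotent continuous semiring. Case 3 contains $([0,\infty],+,\cdot)$, where (2) fails at $a=1/4$ for every $K$.

For case 2, take the series in $\mathbb N[[z]]$ that converge on the open unit disc, ordered coefficientwise. Add a top element $\infty$, with $a+\infty=\infty$, $0\cdot\infty=0$, and $a\cdot\infty=\infty$ for $a\ne0$. The supremum of an ascending sequence is its coefficientwise supremum if that is one of the allowed series, and is $\infty$ otherwise. Both operations preserve these suprema, so the semiring is continuous.

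Every nonzero $a$ is at least some $z^j$. Hence $(2a)^*\ge(2z^j)^*=\infty$, and (2) holds with $K=1$. On the other hand, $(z^*)^K=(1-z)^{-K}$ converges on the disc and does not absorb $z^K$. So the semiring is not saturated. ∎

## 8. Conclusion

Im et al. [10] observed that nonlinear programs converge surprisingly nearly as fast as linear ones. Our results give an algorithmic counterpart. Over every stable or saturated commutative semiring, a nonlinear program reduces to $n$ naive steps and $\lg n+O(1)$ linear programs on the same dependency graph, with a constant that depends only on the semiring.

Three questions remain. The circuit bounds in Theorem 1.2 differ by a factor of $\lg n$. Our lower bound on linear solves applies only to schedules of naive and Newton steps, so another method might remove that factor. For sparse programs, the $n^3$ cost of elimination can dominate, and we make no optimality claim there. Finally, our classification concerns schedules that work for all input values. It would be useful to have a similar classification when the number of steps may depend on those values.

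## Appendix A. Omitted Proofs

*Proof of Lemma 2.1.* Stability of $1$ gives $(p+1)c=(p+2)c$ for every $c$. Define $a\le b$ if $a\oplus c=b$ for some $c$. This preorder is antisymmetric. Indeed, if $a\oplus c\oplus d=a$, then $a=a\oplus(p+1)(c\oplus d)$, and the right side absorbs $c$. Both operations are monotone, and $0$ is least.

Consider ascending sequences in $S$. Say that one is below another if each of its terms is at most some term of the other, and identify sequences that are below each other. Termwise operations make the classes an ordered semiring $\hat S$. The constant sequences embed $S$ in $\hat S$.

Given an ascending sequence of classes, choose a representative of each. All their terms together form a countable directed subset of $S$, and a cofinal ascending sequence in this set represents the supremum. Each term of that cofinal sequence occurs in one of the representatives, so monotonicity shows that both operations preserve the supremum. Thus $\hat S$ is continuous. For $a\in S$, the partial sums of $a^*$ are eventually equal to $a^{(p)}$.

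The identity $(p+1)c=(p+2)c$ also holds in $\hat S$. In the expansion of $(a^*)^K$, the term $a^K$ occurs
$$\binom{2K-1}{K}\ge2^{K-1}\ge p+1$$
times. Hence $(a^*)^K$ absorbs $a^K$. ∎

*Proof of Lemma 2.2.* Let $\mathcal A^+$ be the class of trees whose child subtrees all lie in $\mathcal A$. We prove the lemma together with the invariant $r=Z(\mathcal A^+\setminus\mathcal A)$. Both statements hold initially.

Let $\mathcal A'$ be the new class described in the lemma. It is hereditary and contains $\mathcal A^+\supseteq\mathcal A$. Put $\mathcal D=\mathcal A'\setminus\mathcal A$.

For a naive step, $Z(\mathcal D)=r$. For a Newton step, $\mathcal D$ consists of the trees whose $\mathcal A$-trunk is a nonempty path. Those with a one-node trunk have weight $r$. Extending the trunk upward by one node means choosing a rule, one child position for the old tree, and trees of $\mathcal A$ for the other positions. This multiplies the weight vector by $J(x)$. Hence $Z(\mathcal D)=J(x)^*r$. In both cases $Z(\mathcal D)=d$, and so $Z(\mathcal A')=x\oplus d$.

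Finally, classify the trees in $(\mathcal A')^+$ by their number of child subtrees in $\mathcal D$.

- Those with none have weight $f(x)$ and belong to $\mathcal A'$.
- Those with exactly one have weight $J(x)d$. They all belong to $\mathcal A'$ after a Newton step, and none does after a naive step.
- Those with at least two have weight $R(x,d)$ and never belong to $\mathcal A'$.

Thus the new residual is $Z((\mathcal A')^+\setminus\mathcal A')$, as required. ∎
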